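\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\asto}{\xrightarrow{a.s.}}
\newcommand{\uF}{\underline{F}}

\title{A perturbation proof of the eigenvector and shrinkage limits of Principal Component Analysis under the Generalized Spiked Population model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high-dimensional principal component analysis (PCA), the sample eigenvectors are inconsistent and the predicted scores shrink toward zero. Dey and Lee (2016) quantified both effects under the generalized spiked population model. Their argument combines the known limit of the spiked sample eigenvalues with a deterministic equivalent of the resolvent, contour integration, and a theorem of Ledoit and P\'ech\'e. We show that the first ingredient suffices. We perturb the population covariance matrix and compute in two ways how far the sample eigenvalue moves. A perturbation of rank two gives the limit of every quadratic form $s_1^Te_ke_k^Ts_2$ of a spiked sample eigenvector, and a shift of the precision matrix gives the shrinkage factor. All four theorems of Dey and Lee follow, with almost sure convergence, for arbitrary population eigenvectors and under a finite fourth moment.
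\end{abstract}

\section{Introduction}\label{sec:intro}

Principal component analysis (PCA) is often applied to data in which the number of features $p$ is comparable to the number of observations $n$. A leading sample eigenvector then stays at a positive angle from its population counterpart, and the principal component (PC) score predicted for a new observation tends to be smaller than the scores of the training sample. In the spiked population model of \citet{johnstone}, where all but finitely many population eigenvalues coincide, these effects were computed by \citet{paul} and \citet{lee}.

The generalized spiked population model of \citet{baiyao} allows a general distribution of non-spiked eigenvalues. Bai and Yao deduced the limits of the spiked sample eigenvalues from the separation theorem of \citet{bs99}, and \citet{ding} studied the angles between the eigenvectors. The central theorem of \citet{deylee} gives the almost sure limit of $s_1^Te_ke_k^Ts_2$, where $e_k$ is a spiked sample eigenvector and $s_1,s_2$ are non-random vectors. They also found that the predicted scores shrink by the ratio of the population eigenvalue to the sample eigenvalue.

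Proofs of such results usually need a second piece of random matrix theory once the eigenvalues have been located. Dey and Lee follow \citet{mestre} and integrate a deterministic equivalent of the resolvent along a contour. \citet{dingyang} combine contour integrals with local laws. \citet{noiry} gives a short derivation of the angle from an atom of a spectral measure, but he too starts from the deterministic equivalent. The Schur complement arguments of \citet{paul} and \citet{jy} use independence between the spiked coordinates and the others, which can fail for non-Gaussian data with general population eigenvectors.

In this paper we replace this second piece by first-order perturbation theory. The underlying idea is classical: the derivative of an eigenvalue is a quadratic form in its eigenvector (the Hellmann--Feynman formula). It is also known that the angle can be computed by differentiating with respect to the size of the spike. See \citet[Chapter 14]{pb} and, closest to our setting, \citet[Appendix D]{seddik}, who does this for a Gaussian sample covariance matrix. What we add is a choice of perturbations that yields all the quadratic forms and the shrinkage factor, together with a bound, uniform in $p$, that justifies differentiating the limit.

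Section \ref{sec:model} describes the model and the eigenvalue results that we quote. Sections \ref{sec:spike} and \ref{sec:angle} state the four theorems, numbered as in \citet{deylee}, and compare the two proofs. Section \ref{sec:disc} is a brief discussion, and the proofs are in Appendix \ref{app}.

\section{The model and its sample eigenvalues}\label{sec:model}

Let $\Sigma=\Sigma_p$ be a non-random covariance matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and unit eigenvectors $E_i$. Let $X$ be the $n\times p$ data matrix, with rows $x_j^T$. The matrix $S=X^TX/n$ has eigenvalues $d_1\ge\dots\ge d_p$ and unit eigenvectors $e_i$, chosen as measurable functions of $S$. We put $\lambda_0=d_0=\infty$ and write $\Gamma_G$ for the support of a distribution $G$. Our assumptions are the following.
\begin{enumerate}[(A)]
\item $p\to\infty$, $n=n(p)\to\infty$ and $p/n\to\gamma\in[0,\infty)$.
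\item The spectral norms $\|\Sigma_p\|$ are bounded, and the empirical spectral distribution $H_p$ of $\Sigma_p$ converges weakly to a limiting spectral distribution (LSD) $H$.
\item $X=Y\Sigma^{1/2}$, where the entries of $Y$ are real and i.i.d., with mean zero, variance one and a finite fourth moment. As usual for almost sure statements, $Y$ is the upper left corner of one infinite array.
\end{enumerate}
For $\alpha\notin\Gamma_H$ define
\begin{equation}\label{eq:psi}
\psi(\alpha)=\alpha+\gamma\int\frac{\alpha\lambda}{\alpha-\lambda}\,dH(\lambda),
\quad\text{so that}\quad
\psi'(\alpha)=1-\gamma\int\frac{\lambda^2}{(\alpha-\lambda)^2}\,dH(\lambda).
\end{equation}
To the right of $\Gamma_H$, the function $\psi'$ is nondecreasing and tends to one. Hence
\[
D=\{\alpha>\sup\Gamma_H:\psi'(\alpha)>0\}
\]
is an open half-line, on which $\psi$ is increasing and $\psi(\alpha)\ge\alpha>0$. For a fixed index $k$, we call $\lambda_k$ a \emph{distant spike of multiplicity one} if
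\begin{equation}\label{eq:spike}
\liminf_{p\to\infty}\ \min\{\lambda_{k-1}-\lambda_k,\ \lambda_k-\lambda_{k+1},\ \lambda_k-\sup\Gamma_H,\ \psi'(\lambda_k)\}>0.
\end{equation}
In that case $\lambda_k$ eventually stays in a compact subset of $D$. The simple distant spikes of the generalized spiked population model satisfy \eqref{eq:spike}. We allow the spikes to vary with $p$, and we do not need that model's condition that the non-spikes approach $\Gamma_H$.

The sample LSD is the Mar\v{c}enko--Pastur law $F=F_{\gamma,H}$, which equals $H$ when $\gamma=0$. The LSD of $XX^T/n$ is $\uF=\uF_{\gamma,H}=(1-\gamma)\delta_0+\gamma F$, and we write $v(x)=\int(\tau-x)^{-1}d\uF(\tau)$. We quote the two results on which the theorem of Bai and Yao rests. Both concern eigenvalues only. The first holds for any $\gamma\ge0$ and any compactly supported $H$ on $[0,\infty)$, and is trivial for $\gamma=0$.

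\begin{result}[\citealp{sc}]\label{res:sc}
If $\alpha>0$, $\alpha\notin\Gamma_H$ and $\psi'(\alpha)>0$, then $\psi(\alpha)\notin\Gamma_{\uF}$ and $v(\psi(\alpha))=-1/\alpha$.
\end{result}

In particular, the half-line $\psi(D)$ lies to the right of $\Gamma_{\uF}$.

\begin{result}[\citealp{bs99}, Theorem 1.2]\label{res:bs}
Assume (A)--(C) with $\gamma>0$. Let $[a,b]$ lie to the right of $\Gamma_{\uF}$, and inside an open interval that is disjoint from the support of $\uF_{p/n,H_p}$ for all large $p$. Then almost surely, for all large $p$,
\[
\#\{i:d_i>b\}=\#\{i:\lambda_i>-1/v(b)\}.
\]
\end{result}

The following consequence is essentially Theorem 4.1 of \citet{baiyao}, which Dey and Lee also take as given. Bai and Yao state it for block diagonal $\Sigma$ with fixed spikes, so we repeat their short deduction in the Appendix in the form that we need.

\begin{lemma}\label{lem:eig}
Assume (A)--(C) and \eqref{eq:spike}. Then almost surely $d_1$ is bounded,
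\[
d_k-\psi(\lambda_k)\to0,\qquad\text{and}\qquad \liminf_{p\to\infty}\ \min\{d_{k-1}-d_k,\ d_k-d_{k+1}\}>0.
\]
\end{lemma}

\section{Estimation of the distant spikes}\label{sec:spike}

For $x\in\psi(D)$ define
\[
f_F(x)=x\left[1+\gamma\int\frac{\tau\,dF(\tau)}{x-\tau}\right]^{-1},\qquad
g_F(x)=\left[1+\gamma f_F(x)\int\frac{\tau\,dF(\tau)}{(x-\tau)^2}\right]^{-1}.
\]
A distant spike can be recovered from $d_k$ through either the population LSD or the sample LSD.

\begin{theorem}\label{thm:spike}
Under (A)--(C), every distant spike $\lambda_k$ of multiplicity one satisfies
\[
\psi^{-1}(d_k)-\lambda_k\asto0\qquad\text{and}\qquad f_F(d_k)-\lambda_k\asto0,
\]
where $\psi^{-1}$ is the inverse of $\psi$ restricted to $D$.
\end{theorem}

\section{Eigenvectors, PC scores and shrinkage}\label{sec:angle}

\subsection{Quadratic forms and angles of the sample eigenvectors}

The main theorem is the following.

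\begin{theorem}\label{thm:angle}
Assume (A)--(C), and let $\lambda_k$ be a distant spike of multiplicity one. For any non-random $s_1,s_2\in\mathbb{R}^p$ with norms bounded in $p$,
\[
s_1^Te_ke_k^Ts_2-\frac{\lambda_k\psi'(\lambda_k)}{\psi(\lambda_k)}\,s_1^TE_kE_k^Ts_2\asto0.
\]
\end{theorem}

The choice $s_1=s_2=E_k$ gives the squared cosine of the angle between $e_k$ and $E_k$.

The idea of the proof is to replace $\Sigma$ by $\Sigma^{1/2}(I-tB)^{-1}\Sigma^{1/2}$ while keeping $Y$ fixed. At $t=0$, the population eigenvalue moves with speed $\lambda_kE_k^TBE_k$ and the sample eigenvalue with speed $d_ke_k^TBe_k$. If $B$ has bounded rank, then $\psi$ does not change. The relation $d_k\approx\psi(\lambda_k)$ therefore forces the second speed to be asymptotically $\psi'(\lambda_k)$ times the first.

\subsection{Correlation of the PC scores}

Let $P_k=XE_k/(n\lambda_k)^{1/2}$ and $p_k=Xe_k/(nd_k)^{1/2}$ be the normalized vectors of population and sample PC scores.

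\begin{theorem}\label{thm:score}
Under the assumptions of Theorem \ref{thm:angle},
\[
\langle P_k,p_k\rangle^2-\psi'(\lambda_k)\asto0
\qquad\text{and}\qquad
\langle P_k,p_k\rangle^2-\frac{d_kg_F(d_k)}{f_F(d_k)}\asto0.
\]
\end{theorem}

\subsection{Shrinkage of the predicted PC scores}

Let $x_{new}$ be a copy of $x_1$ independent of $X$. The score of the $j$th training observation is $p_{kj}=x_j^Te_k$, and the predicted score is $q_k=x_{new}^Te_k$.

\begin{theorem}\label{thm:shrink}
Under the assumptions of Theorem \ref{thm:angle},
\[
d_k\,e_k^T\Sigma e_k-\lambda_k^2\asto0
\qquad\text{and}\qquad
\sqrt{\frac{\Ex(q_k^2)}{\Ex(p_{kj}^2)}}-\frac{\lambda_k}{d_k}\asto0.
\]
\end{theorem}

Here we take $B=\Sigma$, which subtracts $t$ from the reciprocal of each nonzero population eigenvalue. The integrand that defines $\psi$ in \eqref{eq:psi} is $(1/\lambda-1/\alpha)^{-1}$, so the bias $\psi(\lambda_k)-\lambda_k$ does not change. The two speeds, now $\lambda_k^2$ and $d_ke_k^T\Sigma e_k$, must then agree in the limit. This explains why $H$ does not appear explicitly in the shrinkage factor.

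\subsection{Comparison of the two proofs}

Both proofs start from the eigenvalue limit of Bai and Yao, and hence from Results \ref{res:sc} and \ref{res:bs}. Neither reproves those results. For Theorem \ref{thm:angle}, \citet{deylee} additionally use the almost sure deterministic equivalent of $s_1^T(S-zI)^{-1}s_2$, a passage from a random contour to a fixed one, the inversion of $\psi$ in the complex plane, and a residue computation. All of these are replaced here by Lemma \ref{lem:pert}, an elementary fact about non-random matrices.

For Theorem \ref{thm:shrink}, they take the limit of $e_k^T\Sigma e_k$ from \citet{lp}. That theorem assumes twelve moments and describes averages over a positive fraction of the eigenvectors, so a further argument is needed for a single spiked eigenvector. See \citet{bbp} and \citet{dly} for later work on this quantity in spiked models. Here the limit comes from a second use of Lemma \ref{lem:pert}. We also supply the uniform integrability needed to pass from $d_k$ to $\Ex(d_k)$, which the original proof leaves implicit.

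\section{Conclusions and discussion}\label{sec:disc}

The limit of a spiked sample eigenvalue is known for every population covariance matrix, so it can be differentiated with respect to that matrix. The quadratic forms of the eigenvector and the shrinkage factor are given by two of its directional derivatives. The proofs of Theorem \ref{thm:angle} and of the first limit in Theorem \ref{thm:shrink} use the distribution of $Y$ only through Lemma \ref{lem:eig}. They therefore apply to any other noise model for which that lemma holds. Like the original argument, they give limits without rates of convergence.

\appendix
\section{Proofs}\label{app}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:spike}}]
For $x\in\psi(D)$, the definition of $\uF$ gives $-xv(x)=1+\gamma\int\tau(x-\tau)^{-1}dF(\tau)$. Thus $f_F=-1/v$, and Result \ref{res:sc} shows that $f_F=\psi^{-1}$ on $\psi(D)$. Both limits follow from Lemma \ref{lem:eig}, because $\psi^{-1}$ is uniformly continuous on compact subsets of $\psi(D)$.
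\end{proof}

Theorems \ref{thm:angle} and \ref{thm:shrink} use the standard first-order expansion of an isolated eigenvalue, with a remainder that does not depend on the dimensions.

\begin{lemma}\label{lem:pert}
Let $Z$ be a real matrix with $p>k$ columns, let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $Z^TZ$, and let $w$ be a unit eigenvector for $\mu_k$. Let $B$ be a symmetric $p\times p$ matrix. Suppose that $\mu_1\le K$, $\|B\|\le K$ and $|\mu_i-\mu_k|\ge1/K$ for $i\ne k$. Then for $0<t\le1/(2K)$, the $k$th largest eigenvalue of $Z(I-tB)^{-1}Z^T$ is
\[
\mu_k(t)=\mu_k+t\mu_k\,w^TBw+O(t^2),
\]
where the implied constant depends only on $K$.
\end{lemma}

\begin{proof}
The matrix $A=ZZ^T$ has the same nonzero eigenvalues as $Z^TZ$, and $\mu_k\ge\mu_k-\mu_{k+1}\ge1/K$. So $\mu_k$ is the $k$th eigenvalue of $A$ and is at distance at least $1/K$ from the others. Its unit eigenvector $u=Zw/\sqrt{\mu_k}$ satisfies $Z^Tu=\sqrt{\mu_k}\,w$. Put
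\[
\Delta=Z(I-tB)^{-1}Z^T-A=tZBZ^T+O(t^2),\qquad R=(\mu_k(t)-\mu_k)I-\Delta .
\]
Weyl's inequality gives $\|R\|\le2\|\Delta\|=O(t)$. Let $u_t$ be a unit eigenvector of $A+\Delta$ for $\mu_k(t)$, with $u^Tu_t\ge0$. Then
\[
(A-\mu_kI)u_t=Ru_t .
\]
It follows that $u^TRu_t=0$, and that the component of $u_t$ orthogonal to $u$ has norm at most $K\|R\|$, whence $\|u-u_t\|\le\sqrt2K\|R\|$. Therefore
\[
\mu_k(t)-\mu_k-u^T\Delta u=u^TRu=u^TR(u-u_t)=O(t^2).
\]
Finally, $u^T\Delta u=t\mu_k\,w^TBw+O(t^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:angle}}]
Let $B=B_p$ be non-random and symmetric, with norm bounded in $p$. For small $t>0$ define the covariance matrix
\[
\Sigma(t)=\Sigma^{1/2}(I-tB)^{-1}\Sigma^{1/2}.
\]
Let $\lambda_k(t)$ be its $k$th eigenvalue, and let $d_k(t)$ be the $k$th sample eigenvalue of the data $Y\Sigma(t)^{1/2}$, with the same $Y$. Then $d_k(t)$ is also the $k$th eigenvalue of $Y\Sigma(t)Y^T/n=X(I-tB)^{-1}X^T/n$. Lemma \ref{lem:pert} applies to $Z=\Sigma^{1/2}$ by \eqref{eq:spike}, and to $Z=X/\sqrt n$ by Lemma \ref{lem:eig}. Thus, almost surely and uniformly in large $p$,
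\begin{equation}\label{eq:speeds}
\lambda_k(t)-\lambda_k=t\lambda_k\,E_k^TBE_k+O(t^2),\qquad
d_k(t)-d_k=t\,d_k\,e_k^TBe_k+O(t^2).
\end{equation}

Now take $B=(s_1s_2^T+s_2s_1^T)/2$, so that $w^TBw=s_1^Tww^Ts_2$ for every $w$. The difference $\Sigma(t)-\Sigma$ has rank at most two and norm $O(t)$. By interlacing, $\Sigma(t)$ has the same LSD $H$, and hence the same function $\psi$. By Weyl's inequality, it satisfies \eqref{eq:spike} when $t$ is small. For each such fixed $t$, apply Lemma \ref{lem:eig} to $\Sigma(t)$ and to $\Sigma$. Almost surely, as $p\to\infty$,
\[
d_k(t)-d_k=\psi(\lambda_k(t))-\psi(\lambda_k)+o(1)=\psi'(\lambda_k)\,(\lambda_k(t)-\lambda_k)+O(t^2)+o(1).
\]
Substituting \eqref{eq:speeds} and dividing by $t$, we obtain
\[
\limsup_{p\to\infty}\left|d_k\,e_k^TBe_k-\lambda_k\psi'(\lambda_k)\,E_k^TBE_k\right|=O(t).
\]
Almost surely this holds for all small rational $t>0$ at once. The left side does not depend on $t$, so it is zero. The theorem follows because $d_k-\psi(\lambda_k)\to0$ and $\psi(\lambda_k)$ is bounded away from zero.
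\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:score}}]
As in \citet{deylee}, we have
\[
\langle P_k,p_k\rangle^2=\frac{(E_k^TSe_k)^2}{\lambda_kd_k}=\frac{d_k}{\lambda_k}\langle e_k,E_k\rangle^2,
\]
so the first limit follows from Theorem \ref{thm:angle} and Lemma \ref{lem:eig}. Differentiating the definition of $f_F$ gives $f_F'(x)=f_F(x)/\{xg_F(x)\}$. Since $f_F=\psi^{-1}$, this says that $xg_F(x)/f_F(x)=\psi'(f_F(x))$. Put $x=d_k$ and use Theorem \ref{thm:spike} to get the second limit.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:shrink}}]
Take $B=\Sigma$ in the construction above. Then $\Sigma(t)=\phi(\Sigma)$ with $\phi(x)=x/(1-tx)$, and for small $t$ we have $1\le\phi'\le4$ on $[0,\sup_p\lambda_1]$. The LSD of $\Sigma(t)$ is the image of $H$ under $\phi$. Let $\psi_t$ be the corresponding function \eqref{eq:psi}. Because
\[
\frac{\phi(\alpha)\phi(\lambda)}{\phi(\alpha)-\phi(\lambda)}=\frac{\alpha\lambda}{\alpha-\lambda},
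\qquad\text{we have}\qquad
\psi_t(\phi(\alpha))-\phi(\alpha)=\psi(\alpha)-\alpha .
\]
Differentiation gives $\psi_t'(\phi(\lambda_k))\ge\psi'(\lambda_k)/4$. As $\phi$ does not decrease distances, $\Sigma(t)$ satisfies \eqref{eq:spike}. Lemma \ref{lem:eig} now gives, almost surely,
\[
d_k(t)-d_k=\psi_t(\phi(\lambda_k))-\psi(\lambda_k)+o(1)=\lambda_k(t)-\lambda_k+o(1).
\]
Substitute \eqref{eq:speeds}, divide by $t$, and let $p\to\infty$ and then $t\to0$ through the rationals. Since $E_k^T\Sigma E_k=\lambda_k$, this proves the first limit.

It remains to take expectations. By the independence of $x_{new}$ and bounded convergence,
\[
\Ex(q_k^2)=\Ex(e_k^T\Sigma e_k)=\lambda_k^2/\psi(\lambda_k)+o(1).
\]
The rows of $X$ are exchangeable, and $d_k$ is uniformly integrable by Lemma \ref{lem:ui} below. Hence
\[
\Ex(p_{kj}^2)=\Ex\Big(\frac1n\sum_{i=1}^n(x_i^Te_k)^2\Big)=\Ex(d_k)=\psi(\lambda_k)+o(1).
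\]
The square root of the ratio is $\lambda_k/\psi(\lambda_k)+o(1)$, which is $\lambda_k/d_k+o(1)$ almost surely.
\end{proof}

\begin{lemma}\label{lem:ui}
Under the assumptions of Lemma \ref{lem:eig}, $\sup_p\Ex(d_1^2)<\infty$.
\end{lemma}

\begin{proof}
Each $\sigma_p^2=\Ex(d_1^2)$ is finite, since $d_1\le\operatorname{tr}S$. Let $y_j^T$ be the rows of $Y$, and put $M=\max_j\|x_j\|^2/n$. The inequality $\max_j\|y_j\|^4\le2p^2+2\sum_j(\|y_j\|^2-p)^2$ gives
\[
\Ex(M^2)\le\|\Sigma\|^2\,\{2p^2+2np\,\Ex(Y_{11}^4)\}/n^2\le C^2
\]
for a constant $C$. The number $d^{(j)}=\|S-x_jx_j^T/n\|$ does not depend on $x_j$, and $0\le d_1-d^{(j)}\le(x_j^Te_1)^2/n$. These upper bounds are at most $M$ and sum to $d_1$. The Efron--Stein inequality \citep[Theorem 3.1]{blm} is the first step in
\[
\Var(d_1)\le\sum_{j=1}^n\Ex\{(d_1-d^{(j)})^2\}\le\Ex(Md_1)\le C\sigma_p .
\]
If $\sigma_p\to\infty$ along a subsequence, then $d_1/\sigma_p$ is nonnegative, has second moment one and has variance tending to zero. It therefore tends to one in probability, which is impossible because $d_1$ is almost surely bounded.
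\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:eig}}]
First let $\gamma>0$, and fix $\alpha\in D$ and $\delta>0$. We claim that almost surely,
\begin{equation}\label{eq:count}
\#\{i:d_i>\psi(\alpha)\}=\#\{i:\lambda_i>\alpha\}\quad\text{for all large $p$ with }\min_i|\lambda_i-\alpha|\ge\delta .
\end{equation}
At the other values of $p$ we may replace each $\lambda_i$ by $\min(\lambda_i,\sup\Gamma_H)$. This preserves (B), and makes $\alpha$ bounded away from all the spectra. Let $\psi_p$ be the function \eqref{eq:psi} for the pair $(p/n,H_p)$. On a small interval $J$ around $\alpha$, we have $\psi_p\to\psi$ and $\psi_p'\to\psi'$ uniformly. So for large $p$, $\psi_p'>0$ on $J$ and $\psi_p(J)$ contains a fixed neighborhood of $\psi(\alpha)$. By Result \ref{res:sc}, this neighborhood is disjoint from the support of $\uF_{p/n,H_p}$. Result \ref{res:bs}, with $b=\psi(\alpha)$ and $a$ slightly smaller, gives \eqref{eq:count}, since $-1/v(b)=\alpha$.

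Work on the event that \eqref{eq:count} holds for all rational $\alpha\in D$ and $\delta>0$. Taking $\alpha>\sup_p\lambda_1$ shows that $d_1$ is bounded. It suffices to prove the other two assertions along subsequences on which $\lambda_k$ converges to some $\lambda\in D$. For rational $\alpha<\lambda<\beta$ close enough to $\lambda$, \eqref{eq:spike} and \eqref{eq:count} give eventually
\[
d_{k+1}\le\psi(\alpha)<d_k\le\psi(\beta)<d_{k-1}.
\]
Letting $\alpha,\beta\to\lambda$ shows that $d_k\to\psi(\lambda)$. Keeping them fixed then bounds the two gaps from below.

Now let $\gamma=0$, so that $\psi(\alpha)=\alpha$. For $0<\epsilon<1$, the matrix $Y^TY/n$ is eventually a principal submatrix of the analogous matrix formed from $\lceil\epsilon n\rceil$ columns of the array. The extreme eigenvalues of the latter tend almost surely to $(1\pm\sqrt\epsilon)^2$ \citep{baiyin}. Hence $\|Y^TY/n-I\|\to0$ and $\|S-\Sigma\|\to0$ almost surely, and the lemma follows from Weyl's inequality.
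\end{proof}

\begin{thebibliography}{99}

\bibitem[Bai and Silverstein(1999)]{bs99}
Bai, Z. D. and Silverstein, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. \emph{Ann. Probab.} \textbf{27} 1536--1555.

\bibitem[Bai and Yao(2012)]{baiyao}
Bai, Z. D. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. \emph{J. Multivariate Anal.} \textbf{106} 167--177. Cited in the preprint version, arXiv:0806.1141.

\bibitem[Bai and Yin(1993)]{baiyin}
Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} \textbf{21} 1275--1294.

\bibitem[Boucheron et al.(2013)]{blm}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Bun et al.(2017)]{bbp}
Bun, J., Bouchaud, J.-P. and Potters, M. (2017). Cleaning large correlation matrices: tools from random matrix theory. \emph{Phys. Rep.} \textbf{666} 1--109.

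\bibitem[Dey and Lee(2016)]{deylee}
Dey, R. and Lee, S. (2016). Asymptotic properties of Principal Component Analysis and shrinkage-bias adjustment under the Generalized Spiked Population model. arXiv:1607.08647.

\bibitem[Ding(2015)]{ding}
Ding, X. (2015). Convergence of sample eigenvectors of spiked population model. \emph{Comm. Statist. Theory Methods} \textbf{44} 3825--3840.

\bibitem[Ding et al.(2024)]{dly}
Ding, X., Li, Y. and Yang, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.

\bibitem[Ding and Yang(2021)]{dingyang}
Ding, X. and Yang, F. (2021). Spiked separable covariance matrices and principal components. \emph{Ann. Statist.} \textbf{49} 1113--1138.

\bibitem[Johnstone(2001)]{johnstone}
Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} \textbf{29} 295--327.

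\bibitem[Johnstone and Yang(2018)]{jy}
Johnstone, I. M. and Yang, J. (2018). Notes on asymptotics of sample eigenstructure for spiked covariance models with non-Gaussian data. arXiv:1810.10427.

\bibitem[Ledoit and P\'ech\'e(2011)]{lp}
Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} \textbf{151} 233--264.

\bibitem[Lee et al.(2010)]{lee}
Lee, S., Zou, F. and Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. \emph{Ann. Statist.} \textbf{38} 3605--3629.

\bibitem[Mestre(2008)]{mestre}
Mestre, X. (2008). On the asymptotic behavior of the sample estimates of eigenvalues and eigenvectors of covariance matrices. \emph{IEEE Trans. Signal Process.} \textbf{56} 5353--5368.

\bibitem[Noiry(2019)]{noiry}
Noiry, N. (2019). Spectral measures of spiked random matrices. arXiv:1903.11731.

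\bibitem[Paul(2007)]{paul}
Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} \textbf{17} 1617--1642.

\bibitem[Potters and Bouchaud(2020)]{pb}
Potters, M. and Bouchaud, J.-P. (2020). \emph{A First Course in Random Matrix Theory}. Cambridge University Press.

\bibitem[Seddik(2026)]{seddik}
Seddik, M. E. A. (2026). How does attention help? Insights from random matrices on signal recovery from sequence models. arXiv:2605.06826.

\bibitem[Silverstein and Choi(1995)]{sc}
Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} \textbf{54} 295--309.

\end{thebibliography}
\end{document}
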